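# Gradient Descent for Eigenvector Computation with Arbitrary Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harm the step-sizes can do to Riemannian gradient descent for the leading eigenvector. With the normalization retraction, the answer is very little. Let $L$ be the spread of the spectrum and $\Delta_p$ the gap below the leading eigenvalue. Under any step-sizes in $(0,\bar\alpha]$, even adversarial ones, the squared overlap with the leading eigenspace never falls below its initial value divided by $\max\{1,(2+\bar\alpha L)/4\}$. Under any step-sizes of at least $1/L$, with no upper bound, a randomly initialized run comes within $45^\circ+\epsilon$ of that eigenspace in $O(\frac{L}{\Delta_p\epsilon}\log n)$ iterations. The constants $1/4$ and $45^\circ$ are optimal. For more regular schedules, two consecutive iterates determine the eigenvector. We prove a global gap-free rate for all unimodal schedules, and a global linear rate for every constant step-size above the stability threshold $2/L$, where only a local rate was known. The retraction is essential: the Cayley transform and the exponential map can lose the eigenvector from an open set of initial iterates.

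## 1 Introduction

Principal component analysis, spectral clustering and many other methods need a leading eigenvector of a symmetric matrix $A\in\mathbb R^{n\times n}$, that is, a solution of

$$\min_{\|x\|=1} f(x)=-x^\top Ax. \tag{1}$$

Riemannian gradient descent with the normalization retraction performs the update

$$x_{t+1}=\frac{x_t+\alpha_tg_t}{\|x_t+\alpha_tg_t\|},\qquad g_t=(I-x_tx_t^\top)Ax_t,\qquad \alpha_t>0. \tag{2}$$

Xu, Cao and Gao analyzed this solver through the log principal angle $\psi(x)=-2\log\cos\theta(x)$, where $\theta(x)$ is the angle between $x$ and the leading eigenspace [Xu *et al.*, 2018]. They obtained global convergence with a logarithmic dependence on the initial overlap, and remarked that any step-size scheme below a threshold will do. Their experiments also include Barzilai–Borwein step-sizes, which need not respect that threshold, and a second retraction.

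This suggests a question. *What can happen to the log principal angle if the step-sizes are not restricted at all?* On a Euclidean quadratic, long steps cause exponential divergence. The analogue on the sphere would be $\psi(x_t)\to\infty$, and one long step can indeed increase $\psi$. We show that such increases cannot accumulate. Write $L=\lambda_1-\lambda_n$ for the spread of the eigenvalues. Our contributions are as follows.

- **Arbitrary step-sizes.** The total increase of $\psi$ is at most logarithmic in the largest step-size. However large the steps are, the iterates approach the $45^\circ$ cone around the leading eigenspace in time proportional to $\psi(x_0)$. Both statements are sharp.
- **Unimodal step-sizes.** A correction to $\psi$ makes it a Lyapunov function for every step-size. For any constant $\alpha\ge1/L$, some pair of consecutive iterates spans an $\epsilon$-optimal solution within $\frac L\epsilon(\psi(x_0)+\log\frac L\epsilon)$ iterations, independently of $\alpha$.
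- **Constant step-sizes.** For every $\alpha>2/L$ and a random start, the midpoint of consecutive iterates converges to a leading eigenvector at a global linear rate.
- **Other retractions.** For the Cayley transform and the exponential map, a constant step-size can force $\psi(x_t)\to\infty$ on an open set of initial iterates.

## 2 Related Work

Gradient iterations for Problem (1) with step-sizes below $2/L$ go back to [Hestenes and Karush, 1951]. The rate of [Xu *et al.*, 2018] was sharpened to a linear dependence on the inverse eigengap in [Ding *et al.*, 2020; Xu and Li, 2021]. Analyses based on convexity-like properties appear in [Alimisis and Vandereycken, 2022; Wang *et al.*, 2026]. These results control the step-size from above. Practical solvers take long steps under a line search [Wen and Yin, 2013], and can cycle without safeguards [Jiang and Dai, 2013].

The closest work is [Lu *et al.*, 2026], which studies (2) with step-sizes proportional to a power of $\|g_t\|$, including constants above $2/L$. For such constants they prove almost sure convergence to a two-cycle, whose sum and difference are the two extremal eigenvectors, and they prove a local linear rate. They describe obstacles to a global rate and leave open whether random initialization overcomes them. For a global rate they pass to a different, lifted algorithm. The two-cycle and the idea of reading eigenvectors from consecutive iterates are theirs. Our Theorem 3 supplies the global rate for the unmodified constant-step method. The limit $\alpha=\infty$ is the iteration studied in [Akaike, 1959].

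Beyond eigenproblems, oscillation and self-stabilization under long steps are studied as the edge of stability [Cohen *et al.*, 2021; Damian *et al.*, 2023; Chen and Bruna, 2023]. Invariant sets indexed by a spectral cutoff were used for normalized gradient descent on quadratics in [Arora *et al.*, 2022], and our Lemma 4 is in that spirit. We know of no earlier quantitative guarantee for (2) that holds for arbitrary positive step-sizes.

## 3 Analysis of Gradient Descent

We fix notation, state three theorems and four supporting lemmas, and then prove the theorems followed by the lemmas.

### 3.1 Notions and Notations

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_i$, and assume $L>0$. Let $p$ be the multiplicity of $\lambda_1$ and $\Delta_p=\lambda_p-\lambda_{p+1}$ the generalized eigengap. Let $P_\delta$ project onto the eigenvectors with $\lambda_i\ge\lambda_1-\delta$, so that $\cos\theta(x)=\|P_0x\|$. We write $\theta_t=\theta(x_t)$ and $\psi_t=\psi(x_t)$, and always assume $\psi_0<\infty$.

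If $x_0$ is uniform on the sphere and $v$ is a unit vector, the standard bound

$$\Pr(|v^\top x_0|\le s)\le s\sqrt n \tag{3}$$

shows that $\psi_0\le\log(n/\nu^2)$ with probability at least $1-\nu$.

Put

$$\rho_t=x_t^\top Ax_t,\quad e_t=\lambda_1-\rho_t,\quad \sigma_t=\|g_t\|,\quad \beta_t=1/\alpha_t,\quad N_t=\sqrt{\beta_t^2+\sigma_t^2}.$$

Then (2) reads

$$v_i^\top x_{t+1}=\frac{\lambda_i-\rho_t+\beta_t}{N_t}\,v_i^\top x_t. \tag{4}$$

Let $B=\lambda_1I-A$, $r_t=\beta_t+e_t>0$ and $u_t=x_t/\cos\theta_t$. By (4),

$$u_{t+1}=(I-B/r_t)u_t,\qquad \|u_t\|^2=\exp(\psi_t),\qquad u_t^\top Bu_t=e_t\|u_t\|^2. \tag{5}$$

We measure elapsed time by

$$S_T=\sum_{t<T}\frac{\alpha_t}{1+\alpha_tL}\le\sum_{t<T}\frac1{r_t}.$$

If all step-sizes are at least $1/L$, then $S_T\ge T/(2L)$.

Finally, $\rho_t^+$ and $\rho_t^-$ denote the maximum and minimum of $x^\top Ax$ over unit vectors in $\mathrm{span}(x_t,x_{t+1})$. They and their vectors come from a $2\times2$ eigenproblem, using only products with $A$ that the solver computes anyway.

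### 3.2 Main Results

**Theorem 1 (arbitrary step-sizes).** *Let the $\alpha_t$ be any positive numbers, possibly depending on $A$ and on the iterates, and let $\bar\alpha=\sup_t\alpha_t\in(0,\infty]$.*

- *I) For all $t$,*
$$\psi_t\le\psi_0+\log\max\Big\{1,\frac{2+\bar\alpha L}{4}\Big\}.$$
- *II) For all $T\ge1$ and $\delta>0$,*
$$\max_{t<T}\cos^2\theta_t\ge\frac12-\frac{\psi_0}{2\Delta_pS_T},\qquad \max_{t<T}\|P_\delta x_t\|^2\ge\frac12-\sqrt{\frac{\psi_0}{\delta S_T}}.$$
*If $S_T\to\infty$, then $\limsup_t\cos^2\theta_t\ge\min\{1,\frac12+\frac1{\bar\alpha L}\}$.*
- *III) If $\bar\alpha<\infty$ and the first $T$ steps are followed by $m\ge1$ steps of size $1/L$, then*
$$\psi_{T+m}\le\exp(\psi_0)\Big[\exp(-2\Delta_pS_T)+\bar\alpha L\exp\Big(-\frac m{\bar\alpha L}\Big)\Big].$$

Part III says that time spent on unstable steps is not wasted: the number of final short steps required does not depend on the eigengap.

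**Theorem 2 (unimodal step-sizes).** *Suppose $\alpha_0,\dots,\alpha_{T-1}$ is first nondecreasing and then nonincreasing, with maximum $\bar\alpha$. Either part may be empty. Then*

$$\min_{t<T}(\lambda_1-\rho_t^+)\le\frac1{2S_T}\Big(\psi_0+\log\frac{2+\bar\alpha L}{2+\alpha_0e_0}\Big).$$

*In particular, let $\epsilon\in(0,L)$. For any nonincreasing step-sizes of at least $1/L$, the left side is at most $\epsilon$ once $T\ge\frac L\epsilon(\psi_0+\log\frac L\epsilon)$.*

**Theorem 3 (constant step-sizes).** *Let $\alpha_t\equiv\alpha$ with $a=\alpha L>2$, and let $x_0$ be uniform on the sphere. Let $\kappa=L/\min\{\Delta_p,\Delta'\}$, where $\Delta'$ is the distance from $\lambda_n$ to the nearest different eigenvalue. There is a constant $C_a$, depending only on $a$, such that for any $\nu\in(0,\frac12)$ the following holds with probability at least $1-\nu$. For all $\epsilon\in(0,\frac12)$ and*

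$$t\ge C_a\,\kappa\Big(\log^2\frac n\nu+\log\frac1\epsilon\Big),$$

*the normalizations of $x_t+x_{t+1}$ and $x_t-x_{t+1}$ lie within distance $\epsilon$ of the eigenspaces of $\lambda_1$ and $\lambda_n$, respectively.*

The first two lemmas support Theorem 1, and the third is the basis of Theorems 2 and 3.

**Lemma 4.** *Let $\bar\alpha<\infty$, and let $M_t(s)$ be the sum of $(v_i^\top u_t)^2$ over all $i$ with $\bar\alpha(\lambda_1-\lambda_i)\le s$. Then $M_t(s)\le K(s)\|u_0\|^2$ for all $t$ and $s\ge0$, where $K(s)=\max\{1,(s+2)/4\}$.*

**Lemma 5.** *Let $V_t=u_t^\top B^\dagger u_t$, where $B^\dagger$ is the pseudoinverse, and let $U_t=\gamma u_t^\top(B+\gamma I)^{-1}u_t$ for some $\gamma>0$. Then*

$$V_{t+1}=V_t-\frac{\|u_t\|^2}{r_t}\Big(2\sin^2\theta_t-\frac{e_t}{r_t}\Big),\qquad U_{t+1}\le U_t-\frac{\gamma(2r_t+\gamma)}{r_t^2}\Big(\frac{\|u_t\|^2}2-U_t\Big).$$

**Lemma 6.** *Suppose $\sigma_t>0$. Drop the index $t$ and write $\rho'=\rho_{t+1}$. Then $\sigma^2=(\rho^+-\rho)(\rho-\rho^-)$, and $\rho'\ge\rho$ whenever $\rho\le\lambda_n+2\beta$. Moreover, for real $z$ put*

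$$m_z=(z-\rho)(z-\rho+2\beta),\qquad D_z=(z-\rho^+)(z-\rho^-),\qquad Q(z)=\frac{(z-\rho'+2\beta)(z-\rho+\beta)^2}{(z-\rho+2\beta)N^2}.$$

*If $m_z\neq0$, then*

$$Q(z)=1+\frac{\beta^2(m_z-\sigma^2)^2+\sigma^2(m_z+\beta^2)D_z}{m_zN^4}. \tag{6}$$

For Theorem 3 we replace $A$ by $(A-\lambda_nI)/L$ and $\alpha$ by $a$, which leaves the iterates unchanged. Thus $\lambda_1=1$, $\lambda_n=0$ and $\beta=1/a<\frac12$. Also $\sigma_t^2\le\rho_t(1-\rho_t)$, so $N_t^2\le\frac12$. Let $w_t$ be the squared norm of the projection of $x_t$ onto the eigenspace of $\lambda_n$. In this setting $c$ and $C$ denote positive constants that depend only on $a$ and may change from line to line.

**Lemma 7.** *In the setting of Theorem 3, let $\ell=\log(9n/\nu^2)$. With probability at least $1-\nu$, there is a time $t_0\le C\ell$ at which*

$$\rho_{t_0}\ge\tfrac14(1+6\beta),\qquad \cos^2\theta_{t_0}\ge\exp(-\ell),\qquad w_{t_0}\ge\exp(-C\ell^2).$$

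#### Proof of Theorem 1

*Proof.* I) Take $s=\bar\alpha L$ in Lemma 4 and use (5).

II) Let $W_t=1+\Delta_pV_t$, so that $1\le W_t\le\|u_t\|^2$. Let $s=\min_{t<T}\sin^2\theta_t$. We may assume $s>\frac12$. Since $e_t<r_t$, Lemma 5 gives

$$W_{t+1}\le W_t\Big(1-\frac{\Delta_p(2s-1)}{r_t}\Big)\qquad(t<T).$$

Hence $1\le W_T\le\exp(\psi_0-\Delta_p(2s-1)S_T)$, which is the first bound.

For the second bound we may assume $\psi_0>0$. Note that $1\le U_t\le\|u_t\|^2$, and let $h=\max_{t<T}U_t/\|u_t\|^2$. If $h<\frac12$, Lemma 5 gives

$$\frac{U_{t+1}}{U_t}\le1-\frac\gamma{r_t}\Big(\frac1h-2\Big)\le1-\frac{2\gamma(1-2h)}{r_t}.$$

So in all cases $h\ge\frac12-\frac{\psi_0}{4\gamma S_T}$. On the other hand, $U_t/\|u_t\|^2\le\|P_\delta x_t\|^2+\gamma/\delta$. Choose $\gamma=\frac12\sqrt{\delta\psi_0/S_T}$.

If the last claim fails, there is an $\epsilon>0$ such that $\sin^2\theta_t\ge\max\{0,\frac12-\frac1{\bar\alpha L}\}+\epsilon$ for all large $t$. Since $e_t\le L\sin^2\theta_t$,

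$$\frac{e_t}{r_t}\le\frac{\sin^2\theta_t}{\sin^2\theta_t+1/(\bar\alpha L)}\le\frac{\sin^2\theta_t}{1/2+\epsilon}.$$

Lemma 5 then gives $V_{t+1}\le V_t-\frac{4\epsilon^2}{(1+2\epsilon)r_t}$. As $\sum_t1/r_t=\infty$, this contradicts $V_t\ge0$.

III) We have $\psi_t\le\tan^2\theta_t=\sum_{i>p}(v_i^\top u_t)^2$. Split this sum according to $d_i=\lambda_1-\lambda_i$.

If $0<d_i\le1/\bar\alpha$, then $0\le1-d_i/r_t\le\exp(-\Delta_p/r_t)$ at every step. These terms contribute at most $\exp(\psi_0-2\Delta_pS_T)$.

By Part I and $\bar\alpha L\ge1$, the remaining terms sum to at most $\bar\alpha L\exp(\psi_0)$ at time $T$. In each of the next $m$ steps $r_t\in[L,2L]$, so their multipliers satisfy $0\le1-d_i/r_t\le1-\frac1{2\bar\alpha L}$. Squaring and multiplying completes the proof. □

#### Proof of Theorem 2

*Proof.* Define the corrected log principal angle

$$\Psi_\alpha(x)=\psi(x)-\log\Big(1+\frac\alpha2(\lambda_1-x^\top Ax)\Big).$$

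We claim that for every positive step-size,

$$\Psi_{\alpha_t}(x_t)-\Psi_{\alpha_t}(x_{t+1})\ge\frac{2\alpha_t}{1+\alpha_tL}(\lambda_1-\rho_t^+). \tag{7}$$

If $\sigma_t=0$, then $x_t$ is an eigenvector with $\psi_t<\infty$, hence a leading one, and both sides vanish. Otherwise, by (4), the left side equals $\log Q(\lambda_1)$. At $z=\rho^+$ we have $m_z>0$ and $D_z=0$, so (6) gives $Q(\rho^+)\ge1$. For $z\in[\rho^+,\lambda_1]$, both $z-\rho$ and $z-\rho'$ lie in $[0,L]$, and

$$(\log Q)'(z)=\frac1{z-\rho'+2\beta}+\Big[\frac2{z-\rho+\beta}-\frac1{z-\rho+2\beta}\Big].$$

The bracket is decreasing in $z-\rho$. Replacing both differences by $L$ gives $(\log Q)'\ge2/(L+\beta)$, and integration proves (7).

Now sum (7) over $t<T$, formally setting $\alpha_T=0$:

$$2S_T\min_{t<T}(\lambda_1-\rho_t^+)\le\Psi_{\alpha_0}(x_0)-\psi_T+\sum_{t=1}^T\log\frac{2+\alpha_{t-1}e_t}{2+\alpha_te_t}.$$

Terms with $\alpha_t\ge\alpha_{t-1}$ are nonpositive. The others only grow when $e_t$ is replaced by $L$, and by unimodality they then telescope to $\log(1+\bar\alpha L/2)$. Since $\psi_T\ge0$, the bound follows.

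For nonincreasing step-sizes, $\bar\alpha=\alpha_0$ and the logarithm in the bound is at most $\log(L/e_0)$. If $e_0\le\epsilon$, then $t=0$ already suffices. Otherwise use $S_T\ge T/(2L)$. □

#### Proof of Theorem 3

*Proof.* We use the corrected potential at both ends of the spectrum. Put

$$G_t=(1-\rho_t+2\beta)\cos^2\theta_t,\qquad H_t=(\rho_t-2\beta)w_t,\qquad Z_t=\frac{G_tH_t}{G_*H_*},$$

where $G_*=(\frac12+\beta)^2$ and $H_*=(\frac12-\beta)^2$. Since $\cos^2\theta_t\le\rho_t\le1-w_t$,

$$G_t\le G_*-(\cos^2\theta_t-\tfrac12-\beta)^2,\qquad H_t\le H_*-(w_t-\tfrac12+\beta)^2. \tag{8}$$

On the event of Lemma 7 we have $\rho_{t_0}-2\beta\ge(1-2\beta)/4$, so $Z_{t_0}\ge\exp(-C\ell^2)$.

*One step.* Consider any time with $Z_t>0$, and drop the index. Then $2\beta<\rho<1$ and $\sigma>0$. By (4), the step multiplies $G$ by $Q(1)$ and $H$ by $Q(0)$. For $z\in\{0,1\}$ we have $0<m_zN^4\le1$ and $D_z\ge0$. Thus (6) gives

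$$\frac{Z_{t+1}}{Z_t}\ge1+\beta^2\Xi,\qquad \Xi=(m_0-\sigma^2)^2+(m_1-\sigma^2)^2+\sigma^2(D_0+D_1). \tag{9}$$

Let $b=\rho-\frac12-\beta$, and let $q=1-\cos^2\theta-w$ be the weight on the interior eigenvalues. Since $m_0-m_1=2b$, we have $\Xi\ge2b^2$. Every interior eigenvalue satisfies $\lambda(1-\lambda)\ge1/(2\kappa)$, so

$$\frac q{2\kappa}\le x^\top A(I-A)x=\rho(1-\rho)-\sigma^2=(1-\rho)D_0+\rho D_1\le D_0+D_1.$$

Let $c_0=\frac12(\frac14-\beta^2)>0$. We have $m_0+m_1=(\rho-\beta)^2+(1-\rho+\beta)^2-2\beta^2\ge4c_0$. If $\sigma^2\le c_0$, it follows that $\Xi\ge c_0^2$. If $\sigma^2>c_0$, then $\Xi\ge c_0q/(2\kappa)$. Combining either case with $\Xi\ge2b^2$ gives

$$\Xi\ge\frac c\kappa(b^2+q).$$

On the other hand, $\cos^2\theta\ge\rho-q$ and $w\ge1-\rho-q$. These give $G\ge G_*-b^2-2q$ and $H\ge H_*-b^2-q$, so $1-Z\le C(b^2+q)$. Substituting in (9),

$$Z_{t+1}\ge Z_t\big(1+\eta(1-Z_t)\big),\qquad \eta=c/\kappa\le1.$$

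*Iteration.* Positivity of $Z_t$ therefore persists, and $Z_t\le1$ by (8). Also

$$\frac1{Z_{t+1}}-1\le\Big(\frac1{Z_t}-1\Big)\frac{1-\eta Z_t}{1+\eta(1-Z_t)}\le\frac1{1+\eta}\Big(\frac1{Z_t}-1\Big).$$

Hence, for $t\ge t_0$,

$$\xi:=1-Z_t\le(1+c/\kappa)^{-(t-t_0)}\exp(C\ell^2).$$

By (8), at times $t$ and $t+1$ the weights $\cos^2\theta$ and $w$ are within $\sqrt\xi$ of $\frac12+\beta$ and $\frac12-\beta$. In particular $q\le2\sqrt\xi$.

By (4), the step multiplies the top component by a positive number. It multiplies the bottom component by a negative number, because $\rho_t>\beta$. For small $\xi$, the vector $x_t+x_{t+1}$ thus has a top component of norm at least $c$ and a remainder of norm at most $C\xi^{1/4}$. The same holds for $x_t-x_{t+1}$ and its bottom component. It suffices that $\xi\le c\epsilon^4$, which holds for the stated $t$. □

**Remark.** The stabilizing mechanism is visible in (5). The solver is gradient descent on a convex quadratic with effective step-size $1/(\beta_t+e_t)$, and a growing unstable component raises $e_t$ and shortens that step.

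Theorem 2 avoids the slow regions found in [Lu *et al.*, 2026] because it asks only that the plane of two iterates pass near a leading eigenvector. The oscillation within that plane need not be balanced.

In Theorem 3, randomness is used only in Lemma 7. Its main role is to rule out a step with $\rho_t\approx\beta$, which would nearly erase the bottom component.

#### Proof of Lemma 4

*Proof.* Scale $A$ so that $\bar\alpha=1$, and write $d_i=\lambda_1-\lambda_i$ and $\mu_i=(v_i^\top u_t)^2$. We use induction on $t$, simultaneously for all $s$. The case $t=0$ is clear. Let $r=r_t$. Since $r\ge1+e_t$, (5) gives

$$\sum_i(r-1-d_i)\mu_i\ge0. \tag{10}$$

If $s\le2r$, then $|1-d_i/r|\le1$ whenever $d_i\le s$, so $M_{t+1}(s)\le M_t(s)$.

Suppose $s>2r$. Put $\eta=1/(s-r+1)$, $k=(s-r)^2\eta$ and $s'=r-1+\eta\in(0,r)$. Then

$$(d-r)^2+k(r-1-d)=(s-d)(s'-d),$$

because the left side is monic in $d$, vanishes at $s$, and has root sum $2r+k=s+s'$.

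Add $k$ times (10) to $r^2M_{t+1}(s)=\sum_{d_i\le s}(d_i-r)^2\mu_i$. The added terms with $d_i>s$ are nonpositive and can be discarded. This gives

$$r^2M_{t+1}(s)\le\sum_{d_i\le s}(s-d_i)(s'-d_i)\mu_i\le ss'M_t(s').$$

It remains to prove $ss'K(s')\le r^2(s+2)/4$. Since $r\ge1$ and $\eta\le1/(r+1)$,

$$s\eta=1+(r-1)\eta\le\frac{2r}{r+1}\le r.$$

The two branches of $K(s')$ are then covered by

$$ss'(s'+2)=s\big((r+\eta)^2-1\big)\le sr^2+2rs\eta\le r^2(s+2)$$

and

$$r^2(s+2)-4ss'=s(r-2)^2+2r^2-4s\eta\ge2r(r-2)^2+2r^2-\frac{8r}{r+1}=\frac{2r^2(r-1)^2}{r+1}\ge0.\qquad\square$$

#### Proof of Lemma 5

*Proof.* For $d>0$ we have $(1-d/r)^2/d=1/d-2/r+d/r^2$. Sum this against the squared coordinates of $u_t$ with $i>p$. These have total weight $\|u_t\|^2\sin^2\theta_t$, and (5) gives the first identity.

Similarly, expanding $(r-d)^2=((r+\gamma)-(d+\gamma))^2$ gives

$$U_{t+1}=U_t+\frac\gamma{r_t^2}\Big[(2r_t+\gamma)U_t-(2r_t+\gamma-e_t)\|u_t\|^2\Big].$$

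Finally, $e_t\le r_t$ implies $2r_t+\gamma-e_t\ge(2r_t+\gamma)/2$. □

#### Proof of Lemma 6

*Proof.* In the orthonormal basis $(x,g/\sigma)$, the compression of $A$ is $\begin{pmatrix}\rho&\sigma\\ \sigma&h\end{pmatrix}$ with $h\ge\lambda_n$. Its eigenvalues are $\rho^\pm$, so $D_z=(z-\rho)(z-h)-\sigma^2$. Taking $z=\rho$ gives the formula for $\sigma^2$.

The next iterate has coordinates $(\beta,\sigma)/N$. Therefore

$$\rho'=\rho+\sigma^2(2\beta+h-\rho)/N^2,$$

which gives the second claim. It also gives $N^2(z-\rho'+2\beta)=\beta^2(z-\rho+2\beta)+\sigma^2(z-h)$. Multiplying by $z-\rho$ and using $(z-\rho+\beta)^2=m_z+\beta^2$, we get

$$m_zN^4Q(z)=(\beta^2m_z+\sigma^4+\sigma^2D_z)(m_z+\beta^2).$$

Equation (6) now follows from the identity

$$(\beta^2m+\sigma^4)(m+\beta^2)=m(\beta^2+\sigma^2)^2+\beta^2(m-\sigma^2)^2.\qquad\square$$

#### Proof of Lemma 7

*Proof.* 1) By (3), with probability at least $1-2\nu/3$, both $\cos^2\theta_0$ and $w_0$ are at least $\exp(-\ell)$. Assume this.

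Let $t_0$ be the first time with $\rho_t\ge(1+6\beta)/4$, a level strictly below $\frac12+\beta$. For $t<t_0$,

$$(1-\rho_t+\beta)^2-N_t^2\ge(1-\rho_t)(1+2\beta-2\rho_t)\ge c.$$

By (4), each such step multiplies $\cos^2\theta_t$ by at least $1+c$. Hence $\cos^2\theta_{t_0}\ge\exp(-\ell)$ and $t_0\le C_1\ell$, where $C_1$ depends only on $a$.

2) Fix $0<\zeta\le\min\{\frac1{16},\frac\beta2\}$ and define the event

$$E_t=\{\cos^2\theta_0\ge\exp(-\ell),\ \ \rho_j<\beta\text{ for all }j<t,\ \ |\rho_t-\beta|\le\zeta\}.$$

We bound its probability by a monotone coupling. Write $x_0=y/\|y\|$ with $y$ standard Gaussian, and condition on $(I-P_0)y$. The numbers $\rho_j$ and $\theta_j$ then depend only on $R=\|P_0y\|^2\sim\chi_p^2$.

Suppose $E_t$ holds for both $R$ and $\tilde R=(1+\eta)R$, where $\eta>0$. Let $\mu_j$ be the probability measure with mass $(v_i^\top x_j)^2$ at $\lambda_i$, so its mean is $\rho_j$. Mark the second run by tildes. By (4),

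$$\tilde\mu_j\ \propto\ F_j(\lambda)\,(1+\eta\mathbf 1_{\lambda=1})\,\mu_j,\qquad F_j(\lambda)=\prod_{i<j}\Big(\frac{\lambda+\beta-\tilde\rho_i}{\lambda+\beta-\rho_i}\Big)^2.$$

If $\rho_i\le\tilde\rho_i<\beta$ for all $i<j$, then $F_j$ is positive and nondecreasing on $[0,1]$. Reweighting by such a function cannot lower the mean, by Chebyshev's association inequality. By induction, for all $j\le t$,

$$\tilde\rho_j-\rho_j\ge(1-\rho_j)\frac{\eta\cos^2\theta_j}{1+\eta\cos^2\theta_j}\ge0.$$

At $j=t$ the left side is at most $2\zeta$ and $1-\rho_t\ge\frac14$, so $\eta\cos^2\theta_t\le16\zeta$. Step 1 shows that $\cos^2\theta_t\ge\exp(-\ell)$. Thus the values of $\log R$ for which $E_t$ holds form a set of diameter at most $16\zeta\exp(\ell)$.

The density of $\log R$ is at most $(p/2)^{p/2}\exp(-p/2)/\Gamma(p/2)\le\sqrt n$, by Stirling's bound. Therefore

$$\Pr(E_t)\le16\zeta\sqrt n\exp(\ell).$$

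Take $\zeta=\exp(-C_2\ell)$ with $C_2$ large enough, depending only on $a$. The union of the $E_t$ over $t\le C_1\ell$ then has probability at most $\nu/3$.

3) Suppose none of these events occurs. We always have $\rho_{t+1}\ge\min\{\rho_t,2\beta\}$. This is trivial if $\sigma_t=0$, and is part of Lemma 6 if $\rho_t\le2\beta$. If $\rho_t>2\beta$, then (6) gives $Q(0)\ge1$, which forces $\rho_{t+1}>2\beta$.

Let $\tau\le t_0$ be the first time with $\rho_\tau\ge\beta-\zeta$. Since $E_\tau$ fails, $\rho_\tau>\beta+\zeta$, and by the previous paragraph this inequality persists. Hence $|\rho_t-\beta|>\zeta$ for all $t$. By (4) and $N_t\le1$,

$$w_{t_0}\ge w_0\zeta^{2t_0}\ge\exp(-C\ell^2).\qquad\square$$

## 4 Examples

We test the limits of the theorems on exactly solvable instances. No numerical experiments are used.

**The angle $45^\circ$ is optimal.** Let $A=\mathrm{diag}(1,0)$ and $\alpha>2$. By (4), the two unit vectors $(\cos\theta,\pm\sin\theta)$ with $\cos^2\theta=\frac12+\frac1\alpha$ are exchanged at each step. This is the cycle of [Lu *et al.*, 2026], and it gives equality in the last claim of Theorem 1(II). In that sense no adversary does more harm than the constant step-size $\bar\alpha$.

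**The factor in Theorem 1(I) is optimal up to an additive $1/4$.** Keep the same matrix and let $\bar\alpha>4$. A step multiplies $\tan\theta$ by $|1-1/r|$, where $r=1/\alpha+\sin^2\theta$. While $\sin^2\theta\le1/\bar\alpha$, the full step gives a factor of at least $\bar\alpha/2-1>1$. Shortening the last step if necessary, we reach $\sin^2\theta=1/\bar\alpha$ from an arbitrarily small $\psi_0>0$. One more full step gives

$$\exp(\psi)=1+\frac{(\bar\alpha/2-1)^2}{\bar\alpha-1}=\frac{\bar\alpha^2}{4(\bar\alpha-1)}>\frac{1+\bar\alpha}4.$$

**Theorem 2 needs some regularity.** Let $A=\mathrm{diag}(4,1,0)$ and alternate the step-sizes $11/4$ and $11/42$. Up to normalization, there is a periodic orbit

$$(3,1,1)\to(3,-2,-3)\to(3,-1,-1)\to(3,2,3)\to(3,1,1).$$

No two consecutive iterates span $(1,0,0)$, so $\lambda_1-\rho_t^+$ stays bounded away from zero.

**Other retractions can lose the eigenvector.** Consider the update $x'=x\cos\varphi+(g/\sigma)\sin\varphi$. Normalization has $\varphi=\arctan(\alpha\sigma)$. The Cayley transform has $\varphi=2\arctan(\alpha\sigma/2)$, and the exponential map has $\varphi=\alpha\sigma$. We identify $x$ with $-x$.

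Let $A=\mathrm{diag}(1+\Delta,1,0)$. The circle $x=(0,\cos\omega,\sin\omega)$ is invariant and orthogonal to $v_1$. For $\omega\in(0,\pi/2)$ we have $\sigma=\sin\omega\cos\omega$ and $\omega'=\omega-\varphi$. By reflection symmetry, the Jacobian splits into a derivative along the circle and a multiplier in the direction $v_1$. The latter is

$$\cos\varphi+\frac{\Delta+\sin^2\omega}{\sigma}\sin\varphi=\frac{\cos\omega'}{\cos\omega}\Big(1+\Delta-\Delta\frac{\tan\omega'}{\tan\omega}\Big).$$

Suppose distinct angles $\omega_1,\omega_2\in(0,\pi/2)$ form a two-cycle modulo $\pi$, and let $k=\tan\omega_2/\tan\omega_1$. The product of the two multipliers has modulus

$$|1-\Delta(1+\Delta)(k+1/k-2)|.$$

Since $k>0$ and $k\neq1$, this is less than $1$ for small $\Delta>0$. If the cycle is also linearly attracting along the circle, it attracts an open set of initial iterates, and $\cos\theta_t\to0$ there. We exhibit such cycles in the variable $y=2\omega$ modulo $2\pi$.

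- *Cayley transform.* The map is $y\mapsto y-4\arctan(\frac\alpha4\sin y)$. Take $\alpha=\sqrt{12025}/12\approx9.14$, and $y_1,y_2\in(0,\pi)$ with $\cot y_1=53/96$ and $\cot y_2=-107/24$. The values of $\frac\alpha4\sin y$ are $2$ and $\frac12$. Also $\cos(y_2-y_1)=-7/25$, so $y_2-y_1=4\arctan\frac12$ and the two points are exchanged. The derivatives are $7/60$ and $122/15$, with product $427/450<1$.
- *Exponential map.* The map is $y\mapsto y-\alpha\sin y$. For small $h>0$, define $\alpha>0$ and $m\in(0,\pi/2)$ by $\alpha\sin m\cos h=2\pi$ and $\alpha\cos m\sin h=2h$. Then $\alpha\sin(m\pm h)=2\pi\pm2h$, so the points $m\pm h\in(0,\pi)$ are exchanged. The product of the derivatives is $(1-2h\cot h)^2-4\pi^2\tan^2h$, which lies in $(0,1)$ for small $h$.

Parts I and II of Theorem 1 therefore fail for both retractions, already with a constant step-size.

## 5 Conclusion

For gradient descent with the normalization retraction, an upper bound on the step-size is needed only to make the iterates settle. Without one, they still approach the $45^\circ$ cone around the leading eigenspace, in time logarithmic in the initial overlap. Consecutive iterates recover the eigenvector at a global sublinear rate for unimodal schedules, and at a global linear rate for every constant step-size above $2/L$. These are robustness results in exact arithmetic, and they do not make the solver faster than the Lanczos method.

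Several questions remain. We have not optimized $C_a$, and we do not know whether the squared logarithm in Theorem 3 is necessary. It is also open whether Theorem 1 has an analogue for the top-$k$ eigenspace, where the update no longer has the scalar form (5).

## References

[Akaike, 1959] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

[Alimisis and Vandereycken, 2022] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

[Arora *et al.*, 2022] S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. In *ICML*, 2022.

[Chen and Bruna, 2023] L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. In *ICML*, 2023.

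[Cohen *et al.*, 2021] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. In *ICLR*, 2021.

[Damian *et al.*, 2023] A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In *ICLR*, 2023.

[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. In *IJCAI*, 2020.

[Hestenes and Karush, 1951] M. R. Hestenes and W. Karush. A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix. *J. Res. Nat. Bur. Standards*, 47:45–61, 1951.

[Jiang and Dai, 2013] B. Jiang and Y.-H. Dai. Feasible Barzilai–Borwein-like methods for extreme symmetric eigenvalue problems. *Optim. Methods Softw.*, 28(4), 2013.

[Lu *et al.*, 2026] Q. Lu, J. Diakonikolas, and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.

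[Wang *et al.*, 2026] P. Wang, N. Zarifis, and J. Diakonikolas. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723, 2026.

[Wen and Yin, 2013] Z. Wen and W. Yin. A feasible method for optimization with orthogonality constraints. *Math. Program.*, 142:397–434, 2013.

[Xu and Li, 2021] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.
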